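# On Private Histories in Leader–Follower Stochastic Games: Approximation Is NEXP-Complete with Two States

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a leader–follower general-sum stochastic game (LF-GSSG) the state is public, and players can hide only their own actions. This paper asks how much the leader's record of her actions adds to the difficulty of computing a strong Stackelberg equilibrium (SSE). We show that it adds as much as partial observability does. Approximating the SSE value is NEXP-complete, even with two states, an inverse-polynomial error in the value, and an inverse-polynomial slack in the follower's best response. For two-state games, the same problem is solvable in polynomial time if the leader may consult the whole state history but not her past actions. We also show that a near-optimal leader can need exponentially many private memory states. The proofs use the follower's incentives to make the leader carry out an arbitrary hidden computation faithfully.

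## 1 Introduction

LF-GSSGs describe a leader who announces a policy and a follower who then optimises against it. In the model of Dibangoye et al. (2025), both players see the state and neither sees the other's actions. Their dynamic programme runs over *credible sets*, whose elements are distributions over pairs of private histories. They prove NP-hardness for memoryless deterministic leaders, and propose partially observable games as a more expressive next target.

Private histories are an unexpected ingredient here. Given the current state, past actions affect neither rewards nor transitions. Related commitment problems need only one number in addition to the state, namely the utility promised to the follower. This gives efficient algorithms when the principal's contracts are public (Bollini et al. 2024), or when the players communicate and the history is revealed after each stage (Gan et al. 2023). Conditioning on one's own unobserved actions is known to improve some equilibria of repeated games (Mailath, Matthews, and Sekiguchi 2002; Kandori and Obara 2006). Those results leave open whether a short summary of these actions would suffice.

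Known lower bounds do not decide the matter. Commitment is NP-hard in stochastic and extensive-form games (Letchford et al. 2012; Bošanský et al. 2017). Decentralised control is NEXP-hard, even approximately, but the reductions give the agents different observations of the state (Bernstein et al. 2002; Rabinovich, Goldman, and Rosenschein 2003). With a public state, those problems become ordinary Markov decision processes (MDPs).

**Contributions.** We prove that a two-state LF-GSSG can simulate a two-prover proof system, and that the simulation survives approximate best responses. Approximating the SSE value is therefore NEXP-complete, under any tie-breaking rule. This excludes a fully polynomial approximation scheme unconditionally. It also reduces the exact SSE problem for finite-horizon *partially observable* games to the approximate problem for two-state *fully observable* ones. The same construction gives an exponential lower bound on private memory. For comparison, we show that the standard promised-utility method handles two-state games in polynomial time once private histories are excluded.

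## 2 Background

This section fixes the model and the approximation problem.

**Definition 1.** An LF-GSSG is a tuple $M=(S,A_L,A_F,p,r_L,r_F,s_0,\gamma)$, with finite state and action sets, transition probabilities $p(s'\mid s,a_L,a_F)$, rewards $r_i(s,a_L,a_F,s')$, an initial state $s_0$, and a discount factor $\gamma<1$. The *effective horizon* is $H=1/(1-\gamma)$.

**Information structure.** The players move simultaneously. Each observes the states and his or her own actions, and nothing else. In particular, rewards are not observed. A leader policy $\pi$ may randomise. A follower policy $\tau$ is deterministic unless stated otherwise, so it can be written as a function of the state history. We write $v_i(\pi,\tau)$ for the expected discounted sum of player $i$'s rewards.

**Private memory.** A leader policy has *$K$ private memory states* if it can be run with a variable $\zeta\in\{1,\dots,K\}$ as follows. The law of each action depends only on the state history and $\zeta$. The law of the next value of $\zeta$ depends only on these, the action, and the new state. The policy is *public* if $K=1$. A public policy may still use the entire state history.

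**Approximate best responses.** Define
$$\operatorname{reg}(\pi,\tau)=\sup_{\tau'}v_F(\pi,\tau')-v_F(\pi,\tau),\qquad V_\delta=\sup\{v_L(\pi,\tau):\operatorname{reg}(\pi,\tau)\le\delta\}.$$
Allowing $\tau'$ to randomise does not change the regret. A policy with regret at most $\delta$ is a *$\delta$-best response*, and $V_0$ is the SSE value. Restricting $\pi$ to public policies defines $V^{\rm pub}_\delta$.

**Definition 2.** An instance of Gap-SSE consists of a game with explicit rational tables and rewards in $[-1,1]$, a rational $\alpha$, and a tolerance $\varepsilon$. Both $H$ and $1/\varepsilon$ are integers written in unary. The task is to distinguish
$$\text{yes: } V_0\ge\alpha+\varepsilon\qquad\text{from}\qquad\text{no: } V_\varepsilon\le\alpha-\varepsilon .$$

Any estimate in $[V_0-\varepsilon/2,\;V_\varepsilon+\varepsilon/2]$ solves this problem. Its hardness therefore cannot come from exact ties or exponentially small incentives.

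> *Once small errors are allowed, does observing the state make commitment any easier than in a partially observable game?*

## 3 Simulating Hidden Computation

We construct the reduction in three steps. We first express NEXP through a cooperative *guessing test*. We then play the test in a game with a small hidden register, although the test uses many more bits than the register holds. Finally, we remove the register by making the leader report it at every stage.

Several ingredients are classical. Optimal incentive pay tracks likelihood ratios (Holmström 1979), and accumulated multipliers can serve as a state (Marcet and Marimon 2019). Quadratic scores elicit expectations (Brier 1950), and correlated information can verify private types (Crémer and McLean 1988; Gensbittel, Pęski, and Renault 2022). A verifier with little memory can secretly spot-check a long computation (Feige and Shamir 1989). Here all the private information must be generated by the players' own actions.

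### 3.1 Guessing Tests

A *guessing test* $T$ is a list of variables $x_1,\dots,x_n\in\{\pm1\}$, set in order. Each variable is one of the following:

- a fair *coin*;
- a *choice*, made by Alice, who sees everything that has happened so far;
- a *gate*, which applies a given function $\psi_i:\{\pm1\}^2\to\{\pm1\}$ to two earlier variables, its operands.

Some variables are marked as *broadcast*. After $x_i$ is set, Bob receives a random sign $u_i$, whose mean is $x_i/2$ if $x_i$ is broadcast and $0$ otherwise. Having seen only $u_1,\dots,u_{n-1}$, he guesses a sign $g$. The value $\omega(T)$ is the maximum of $\mathbb E[gx_n]$ over Alice's and Bob's strategies. Shared or private randomness does not increase it.

**Lemma 3.1** (Proof in Appendix B). *For every language in NEXP, a polynomial-time map sends each input to a test $T$ and an integer $2\le Q\le n$. Members satisfy $\omega(T)\ge1-1/(2Q)$, and non-members satisfy $\omega(T)\le1-1/Q$.*

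### 3.2 The Register Game

The auxiliary game $G$ is undiscounted and has $n$ rounds of three stages each. Put $N=3n$. Its *register* $R=(t,x,Z)$ holds the stage number, one sign, and an integer. It starts at $(0,1,0)$ and is terminal when $t=N$. Only the leader sees the register. After each stage both players see a signal $s\in\{\pm1\}$.

Let $\Delta=1/(8n)$. Assign the $2n$ multiples of $\Delta$ in $(1/4,1/2]$ bijectively to the pairs $(i,\xi)\in\{1,\dots,n\}\times\{\pm1\}$. Call these numbers the *tickets* $b(i,\xi)$.

A leader move is a pair of signs $a=(a',a'')$. A follower move has five components:

- a key $k\in\{-1,0,1\}$;
- a bet $\beta\in\{-1,0,1\}$;
- a forecast $c$, which is $0$ or a ticket;
- an order $o\in\{0,1\}$;
- a guess $g\in\{\pm1\}$.

The move is *quiet* if $k=\beta=c=o=0$. Every other move costs the follower a fee $\eta\in(0,1/2]$. Round $i$ proceeds as follows, with $x$ and $Z$ read at the start of each stage.

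| Stage | Mean of $s$ | Register update | Follower's reward before fees |
|---|---|---|---|
| Write | $kx_i$ | $x\gets x_i$ | $2cZ-c^2$, plus $\beta x_i$ at a coin, plus the bonus below |
| Ticket | $b_ia'$, where $b_i=o\,b(i,x)$ | $Z\gets Z+a's$ | $-(n-i)(2b_iZ+b_i^2)$ |
| Broadcast | $x/2$ if $x_i$ is broadcast, else $0$ | clock only | $0$ |

In the write stage, $x_i=a'$ for a coin or a choice. For a gate, $a'$ and $a''$ are the leader's *claims* about the operands, and $x_i=\psi_i(a',a'')$. The follower receives a single bonus $\Delta^2$ if some operand $x_j$ is claimed to equal $\xi$ while $c=b(j,-\xi)$. The leader's only reward is $gx$, paid at the last stage.

Write $f_L,f_F$ for the stage rewards, fees included, and $F_L,F_F$ for their totals. Quiet moves give $f_F=0$. Since $|Z|\le n$, we have $|f_F|\le4n^2$ and $|F_F|\le4n^3$.

A nonzero key lets the follower read $x_i$. An order then shifts his expectation of $Z$ by $b(i,x_i)$. His forecast later certifies what he read, because a false forecast loses at least as much as the bonus pays.

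The *honest* leader tosses the coins fairly, chooses as an optimal Alice, and claims operands correctly. In each ticket stage she uses a fresh fair sign $a'$.

**Lemma 3.2** (Proof in Appendix C). *Against the honest leader, every follower policy satisfies $\mathbb E F_F\le-\eta\Pr(\text{some move is not quiet})$.*

Now fix any leader policy and let the follower be quiet. Let $\mathcal G_i$ be generated by the variables and signals of the first $i$ rounds. Let $I_{ij}$ indicate that gate $i$ receives a false claim about $x_j$. Define the *defect* $\chi$ by
$$\mathrm{bias}=\sum_{\text{coins }i}\mathbb E\big|\mathbb E[x_i\mid\mathcal G_{i-1}]\big|,\qquad \mathrm{mis}=\sum_{i,j}\mathbb E I_{ij},\qquad \chi=\mathrm{bias}+2\,\mathrm{mis}.$$
Guesses do not affect signals, so $\chi$ depends only on the leader's policy.

A *probe* is a randomised follower policy with two restrictions. Its key at each stage is either $0$ or a fresh fair sign, on a schedule fixed in advance. It places at most one order, at a stage fixed in advance.

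**Lemma 3.3** (Proof in Appendix C). *For every leader policy in $G$:*

*(a) every quiet follower policy gives $\mathbb E F_L\le\omega(T)+\chi$;*

*(b) some probe satisfies $\chi\le257n^3(\mathbb E F_F+N\eta)$.*

### 3.3 Storing the Register in a Martingale

The following example shows how incentives can make the leader report a number that appears in no state.

**Example 1.** The leader picks a hidden sign $a$, and a fair public sign $s$ is drawn. Put $z=as$. The follower can secretly multiply the law of $s$ by $1+\kappa z$ and collect a premium $\kappa$. The leader then fines him an amount $y$, at cost $y^2$ to herself. Deterrence requires $\mathbb E[zy]\ge1$, which implies $\mathbb E y^2\ge1+\mathbb E(y-z)^2$. The cheapest deterrent is thus $y=z$.

Repeating this device makes the leader report a running sum of mean-zero increments. The next lemma stores the register in such a sum. Let $\mathcal R$ be the set of reachable registers, which has size $O(n^2)$.

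**Lemma 3.4** (Proof in Appendix D). *There are an integer $D=\operatorname{poly}(n)$ and a polynomial-time map $\operatorname{dec}:\mathbb Z\to\mathcal R$, sending $0$ to the initial register, with the following property. For all $y\in\mathbb Z$, $\mu\in\{0,\pm\frac12\}$ and $R_{+1},R_{-1}\in\mathcal R$, one can compute an integer $h\in[0,D/3]$ such that*
$$\operatorname{dec}\big(y+2h(s-\mu)\big)=R_s\qquad\text{for both }s=\pm1 .$$

### 3.4 Formal Definition

**Definition 3.** Fix a test $T$ and an accuracy $\varepsilon_0$ with $1/\varepsilon_0\in\mathbb N$. The game $M(T,\varepsilon_0)$ has states $\{\pm1\}$, initial state $1$, and discount factor $\gamma=N/(N+1)$. Appendix A specifies the parameters $\eta,\kappa,B,C$.

- **Leader actions.** An action $(y,a)$ consists of an integer *report* with $|y|\le ND$ and a move $a$ of $G$. Let $R=\operatorname{dec}(y)$, and let $t(R)$ be its stage number.
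- **Increments.** Let $\mu$ be the mean signal at $(R,a)$ under a quiet move, and let $R_s$ be the next register after signal $s$. With $h$ from Lemma 3.4, put $d(y,a,s)=2h(s-\mu)$. Then $|d|\le D$, and $d$ has mean zero under a quiet move.
- **Follower actions.** An action is a move of $G$ or one additional, non-quiet action, the *nudge*.
- **Transitions.** Under a move of $G$, the next state is the signal of $G$ at register $R$. Under the nudge, the quiet law of that signal is multiplied by $1+\kappa d$, and $f_L=f_F=0$.
- **Terminal registers.** If $R$ is terminal, the next state is a fair sign and $d=f_L=f_F=0$.
- **Rewards.** With $f_L,f_F$ evaluated at $R$,
$$r_F=\gamma^{-t(R)}f_F+Nd-y,$$
$$r_L=\gamma^{-t(R)}f_L-B(y^2-Nd^2)-C\,\mathbf 1[\text{the follower's action is not quiet}].$$

Nothing depends on the current state, so this is a repeated game with a binary public signal. The rules let the leader report any register at any time.

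### 3.5 Correctness of the Reduction

**Theorem 3.5** (Proof in Appendix E). *The game $M(T,\varepsilon_0)$ can be built in time $\operatorname{poly}(n,1/\varepsilon_0)$. Its rewards, and the integer $\Lambda$ of Appendix A, are bounded by $\operatorname{poly}(n,1/\varepsilon_0)$. Moreover:*

*(i) some leader policy $\pi^*$ satisfies $v_F(\pi^*,\tau)\le0$ for all $\tau$, and some $\tau^*$ gives $v_F(\pi^*,\tau^*)=0$ and $v_L(\pi^*,\tau^*)=\omega(T)$;*

*(ii) every pair satisfies $v_L(\pi,\tau)\le\omega(T)+\varepsilon_0+\Lambda\operatorname{reg}(\pi,\tau)$.*

*In particular, $\omega(T)\le V_0\le V_\delta\le\omega(T)+\varepsilon_0+\Lambda\delta$ for all $\delta\ge0$.*

*Proof sketch.* If each report equals the sum of the earlier increments, the added follower rewards cancel and the register evolves as in $G$. As in Example 1, these reports are the cheapest way to deter nudges, and the weight $B$ makes departures from them unprofitable. Probes then enforce fair coins and correct gates. The penalty $C$ removes any gain from a follower who is not quiet. ∎

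## 4 Theoretical Results

We draw three consequences, concerning complexity, partial observability, and memory.

**Theorem 4.1** (Proof in Appendix F). *Gap-SSE is NEXP-complete. Hardness holds for two-state games whose rewards and transitions do not depend on the current state. It persists if the yes-case promises a leader policy that earns at least $\alpha+\varepsilon$ against every $\varepsilon$-best response. It also holds for games truncated at a horizon given in unary.*

Since $\mathrm P\ne\mathrm{NEXP}$ by the time hierarchy theorem, no algorithm approximates the SSE value in time polynomial in the game size, $H$, and $1/\varepsilon$. Two states are the minimum for this conclusion. With one state there are no signals, and the problem splits into one-shot games, which are tractable (Conitzer and Sandholm 2006).

The upper bound does not use observability of the state. This answers the question of Section 2.

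**Corollary 4.2** (Proof in Appendix F). *Consider explicitly given leader–follower games with hidden states, private observations, perfect recall, and a finite horizon in unary. Deciding whether the exact SSE value is at least a given rational reduces in polynomial time to Gap-SSE with two states.*

Near-optimal policies can also be expensive to run, however they are computed.

**Theorem 4.3** (Proof in Appendix G). *For every $m\ge1$ there are a tolerance $\varepsilon\ge1/\operatorname{poly}(m)$ and a two-state game of size $\operatorname{poly}(m)$, with rewards in $[-1,1]$ and $H=6m+4$, such that the following holds. Every leader policy with at most $2^{m-1}$ private memory states earns at most $V_0-\varepsilon$ against every $\varepsilon$-best response.*

The leader thus needs $\Omega(H)$ private bits in addition to the full state history. This is tight up to logarithmic factors, since recording her first $O(H\log(H/\varepsilon))$ actions suffices.

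## 5 Value Iteration for Public Policies

The next result shows that private histories are the source of the hardness. It uses promised utilities (Abreu, Pearce, and Stacchetti 1990), discretised in the manner of Bernasconi et al. (2023) and Bollini et al. (2024). We claim no novelty for this method.

**Proposition 5.1** (Proof in Appendix H). *Suppose each state has at most a fixed number $\nu$ of possible successors.*

*(a) Gap-SSE with $V^{\rm pub}$ in place of $V$ is solvable in polynomial time.*

*(b) Gap-SSE itself is solvable in polynomial time if the next state always reveals the leader's action, or if it always reveals the follower's.*

## 6 Conclusion

Hidden actions alone make approximate commitment as hard as exact commitment under partial observability. For two-state games, letting the leader remember her own actions moves the approximation problem from P to NEXP-complete. The private histories carried by credible sets therefore have no general replacement by a statistic with polynomially many values.

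Our hard instances use polynomially many actions and an inverse-polynomial tolerance. We leave open the case of fixed action sets, and the case of a tolerance that is a fixed fraction of $H$.

## Appendix A. Table of Parameters

The parameters are fixed in the order shown, with $D$ taken from Lemma 3.4.

| Parameter | Value | Role |
|---|---|---|
| $\eta$ | $\varepsilon_0/(1028n^3N)$ | fee for a non-quiet move |
| $\kappa$ | $\eta/(8n^3ND)$ | strength of a nudge |
| $B$ | $2\cdot10^5n^6$ | weight of the reporting cost |
| $J$ | least integer with $4BD^2N(N+1)\gamma^J\le\varepsilon_0$ | cutoff in the analysis |
| $\Lambda$ | $514n^3+2BJ/\kappa$ | sensitivity to regret |
| $\bar r$ | $12n^2+2BN^2D^2$ | bound on rewards, excluding the penalty |
| $C$ | $2\bar r(N+1)(1+\Lambda)$ | penalty for a non-quiet follower |

We have $J=O(N\log(2n/\varepsilon_0))$. Hence all parameters and their reciprocals are polynomially bounded, which gives the size claims of Theorem 3.5. We repeatedly use $\gamma/(1-\gamma)=N$, and $\gamma^{-t}\le3$ for $t\le N$.

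## Appendix B. Proof of Lemma 3.1

We use the theorem of Babai, Fortnow, and Lund (1991), in the oracle formulation of Fortnow, Rompel, and Sipser (1994). Every language in NEXP has a probabilistic polynomial-time oracle verifier with two properties. Each member is accepted with probability $1$ for some oracle. Each non-member is accepted with probability at most $1/2$ for every oracle.

By padding, assume that the verifier makes exactly $Q\ge2$ queries, that $Q$ is a power of two, and that all query addresses have the same length. We adapt the two-prover simulation of Fortnow, Rompel, and Sipser. The test contains, in order:

1. coins forming the verifier's random seed;
2. $Q$ choices, which are Alice's answers to the queries;
3. coins forming a uniform index $j\in\{1,\dots,Q\}$, and one spare coin;
4. gates computing the verifier's verdict and its $j$th address from the seed and Alice's answers;
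5. gates making several broadcast copies of each bit of that address;
6. gates setting $x_n$ to Alice's $j$th answer if the verdict is to accept, and to the spare coin otherwise.

Each broadcast is flipped independently with probability $1/4$. By Hoeffding's inequality, polynomially many copies let Bob recover the address with error probability at most $1/(4Q)$. For a member, both players answer according to the accepting oracle. This gives $\mathbb E[gx_n]\ge1-1/(2Q)$.

For a non-member, fix the flips and the signals of all non-broadcast variables. Alice's answers are then a function of the seed. Bob's guess is a function of the address, and so defines an oracle $O$.

The verifier with oracle $O$ rejects at least half the seeds. Fix such a seed. If Alice's answers lead to rejection, the conditional mean of $gx_n$ is $0$. Otherwise they differ from $O$ on at least one query, and the conditional mean is at most $1-2/Q$. Hence $\omega(T)\le\frac12+\frac12(1-2/Q)=1-1/Q$. ∎

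## Appendix C. The Register Game

Write $z_i=a's$ for the increment in the ticket stage of round $i$, and put $Z_i=z_1+\dots+z_i$. The *leader's view* is the sequence of her actions and the signals.

### C.1 Proof of Lemma 3.2

Let $\mathcal F$ be generated by all variables, signals, and follower moves of the play. Each $b_i$ is $\mathcal F$-measurable. The fair sign $a'$ of ticket stage $i$ enters the probability of a play only through the factor $(1+b_ia's)/2$. Therefore $\mathbb E[z_i\mid\mathcal F]=b_i$, and
$$\bar Z_i:=\mathbb E[Z_i\mid\mathcal F]=b_1+\dots+b_i .$$

Let $c_i$ be the forecast in write stage $i$. Given $\mathcal F$, the forecast and ticket rewards have total expectation
$$\sum_{i=1}^n(2c_i\bar Z_{i-1}-c_i^2)-\sum_{i=1}^n(n-i)(\bar Z_i^2-\bar Z_{i-1}^2)=-\sum_{i=1}^n(c_i-\bar Z_{i-1})^2,$$
because the second sum equals $\sum_i\bar Z_{i-1}^2$.

All claims are correct, so a bonus in round $i$ requires $c_i=b(j,-x_j)$ for some $j$. On the other hand, $\bar Z_{i-1}$ is zero, or a single ticket $b(l,x_l)$, or a sum of several tickets and hence larger than $1/2$. In each case it differs from $c_i$. Both numbers are multiples of $\Delta$, so $(c_i-\bar Z_{i-1})^2\ge\Delta^2$, which offsets the bonus.

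Bets have mean zero because the coins are fresh and fair. The expected total before fees is thus at most zero. Subtracting the fees proves the lemma. ∎

### C.2 Proof of Lemma 3.3

All expectations below refer to quiet play.

**(a)** Consider the process of variables and signals. Given $\mathcal G_{i-1}$ and $x_i$, the three signals of round $i$ are independent. The first two are fair, and the third has the law of $u_i$.

Define an ideal process with the same conditional laws for signals and choices, but with fair coins and correctly evaluated gates. On null histories, choices are arbitrary. Couple the two processes maximally, one step at a time.

The probability that they first differ at coin $i$ is at most $\frac12\mathbb E|\mathbb E[x_i\mid\mathcal G_{i-1}]|$. The probability that they first differ at gate $i$ is at most $\sum_j\mathbb E I_{ij}$. They cannot first differ elsewhere, so they differ with probability at most $\chi/2$.

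The ideal process is a play of $T$ in which the write and ticket signals serve as shared randomness and the follower acts as Bob. Its value is at most $\omega(T)$. Since $F_L\in\{\pm1\}$, part (a) follows.

**(b)** A fresh fair key makes a write signal uniform given everything the leader knows. It therefore leaves the law of her view unchanged, while the follower learns $x_i=ks$.

Probe $0$ uses such a key in every write stage. At each coin it bets the sign of $\mathbb E[x_i\mid\mathcal G_{i-1}]$, which it can compute. Its expected payoff before fees is $\mathrm{bias}$.

For $1\le j\le n$, probe $j$ uses a fair key in write stage $j$ and places an order in ticket stage $j$. It forecasts $b:=b(j,x_j)$ in all later write stages. The leader's view then has density $1+bz_j$ relative to quiet play. The expected payoff before fees is
$$\mathbb E\Big[(1+bz_j)\Big(-(n-j)(2bZ_{j-1}+b^2)+\sum_{i>j}\big(2bZ_{i-1}-b^2+\Delta^2I_{ij}\big)\Big)\Big].$$

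Under quiet play, each $z_i$ is a fair sign independent of everything before it. In particular, $z_j$ is independent of $(b,Z_{j-1})$. For $i>j$ this gives
$$\mathbb E\big[(1+bz_j)(2bZ_{i-1}-b^2)\big]=\mathbb E[2bZ_{j-1}+b^2]=\mathbb E\big[(1+bz_j)(2bZ_{j-1}+b^2)\big].$$
The $n-j$ forecasts therefore repay the ticket exactly. Since $1+bz_j\ge1/2$, the remaining payoff is at least $\frac{\Delta^2}{2}\sum_i\mathbb E I_{ij}$.

Let $A$ be the largest expected payoff before fees among these $n+1$ probes. Then $\mathrm{bias}\le A$ and $\mathrm{mis}\le2nA/\Delta^2=128n^3A$. Hence $\chi\le257n^3A$. Fees total at most $N\eta$, which proves (b). ∎

## Appendix D. Proof of Lemma 3.4

Choose distinct primes $P,P'>\max(11,|\mathcal R|)$, both of size $O(n^2)$. Fix surjections from $\mathbb Z_P$ and $\mathbb Z_{P'}$ onto $\mathcal R$, the first sending $0$ to the initial register. Let $Y=\{0,1,3\}\subset\mathbb Z_{11}$. Decode $y$ from its residue modulo $P$ if $y\bmod11\in Y$, and from its residue modulo $P'$ otherwise.

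Put $\lambda_s=2(s-\mu)$. The pair $(\lambda_{+1},\lambda_{-1})$ is $(2,-2)$, $(1,-3)$ or $(3,-1)$. All these entries are invertible modulo $11$, $P$ and $P'$.

First work modulo $11$. As $y+\lambda_{+1}h$ ranges over $Y$, the number $y+\lambda_{-1}h$ ranges over a translate of $-Y$, $-3Y$ or $-4Y$, respectively. The cyclic gap sequences of these sets are $(2,1,8)$, $(3,2,6)$ and $(3,1,7)$. None is a rotation of the gap sequence $(1,2,8)$ of $Y$. So some residue $h$ satisfies
$$y+\lambda_{+1}h\in Y\qquad\text{and}\qquad y+\lambda_{-1}h\notin Y .$$

Next choose $h$ modulo $P$ so that $y+\lambda_{+1}h$ encodes $R_{+1}$. Choose $h$ modulo $P'$ so that $y+\lambda_{-1}h$ encodes $R_{-1}$. The Chinese remainder theorem combines the three residues into one $h\in[0,11PP')$. Take $D=33PP'$. ∎

## Appendix E. Proof of Theorem 3.5

Let $y_t$ and $d_t$ be the report and increment at stage $t$. Put
$$W_t=\sum_{j<t}d_j,\qquad e_t=y_t-W_t .$$
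The errors $e_t$ are integers. As long as they vanish, $\operatorname{dec}(y_t)$ follows the register of $G$, and it stays terminal from stage $N$ on. All series below converge absolutely, since $|W_t|\le tD$.

Exchanging sums gives, on every play,
$$\sum_t\gamma^t(Nd_t-y_t)=-\sum_t\gamma^te_t.\tag{1}$$
Against a quiet follower, $(W_t)$ is a martingale whatever the leader reports. Thus $\mathbb E W_t^2=\sum_{j<t}\mathbb E d_j^2$, and
$$\mathrm{cost}:=\sum_t\gamma^t\,\mathbb E[y_t^2-Nd_t^2]=\sum_t\gamma^t\,\mathbb E[y_t^2-W_t^2]=\sum_t\gamma^t\,\mathbb E[e_t^2+2W_te_t].\tag{2}$$

### E.1 Proof of (i)

Let $\pi^*$ play the honest policy of $G$ and report $y_t=W_t$. These reports are legal because at most $N$ increments are nonzero. By (1), the follower's payoff is $F_F$. Let $\tau^*$ be quiet and guess as an optimal Bob. Then $v_F=0$, and (2) gives $v_L=\omega(T)$.

Now take any $\tau$, written as a function of the state history. Obtain $\tau'$ by replacing its nudges with quiet moves. Under both policies, $F_F$ is the same function of the leader's view of the first $N$ stages. It vanishes outside the event $E$ that $\tau'$ makes a non-quiet move in those stages.

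The density of that view under $\tau$, relative to $\tau'$, is a product of at most $N$ factors $1+\kappa d_t$. Since $N\kappa D\le1$, this density is within $2N\kappa D$ of $1$. Lemma 3.2 and $|F_F|\le4n^3$ give
$$v_F(\pi^*,\tau)\le(-\eta+8n^3N\kappa D)\Pr\nolimits_{\tau'}(E)=0 .$$

### E.2 Proof of (ii)

Fix $\pi$. Let $\sigma$ be the first stage with $e_\sigma\ne0$, or $\infty$ if there is none. Under quiet play, put $\Phi=\sum_t\gamma^t\mathbb E e_t^2$. Integrality of the errors gives
$$\sum_t\gamma^t\mathbb E|e_t|\le\Phi,\qquad \mathbb E\gamma^\sigma\le\Phi,\qquad \Pr(\sigma<N)\le3\Phi.\tag{3}$$

Let $\hat\pi$ be the policy in $G$ that simulates $\pi$ before stage $\sigma$ and plays a fixed move from then on. Let $\chi$ be its defect. We prove the stronger bound
$$v_L(\pi,\tau)\le\omega(T)+\varepsilon_0+\Lambda\operatorname{reg}(\pi,\tau)-\chi-6\Phi\qquad\text{for all }\tau.\tag{4}$$
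In Steps 1–3, $\tau$ is quiet and $\rho=\operatorname{reg}(\pi,\tau)$.

**Step 1: false reports are costly.** Suppose the follower nudges at stage $j$ and otherwise follows $\tau$. The leader's view then has density $1+\kappa d_j$, and all rewards $f_F$ remain zero. For $t\le j$ we have $\mathbb E[d_je_t]=0$. By (1), the gain from this deviation satisfies
$$-\kappa\sum_{t>j}\gamma^t\,\mathbb E[d_je_t]\le\rho .$$
Summing over $j<J$ gives
$$\sum_t\gamma^t\,\mathbb E[W_{\min(t,J)}e_t]\ge-J\rho/\kappa .$$
For $t>J$, the martingale property gives
$$2\,\mathbb E[(W_t-W_J)e_t]\ge-\tfrac12\mathbb E e_t^2-2\,\mathbb E(W_t-W_J)^2\ge-\tfrac12\mathbb E e_t^2-2(t-J)D^2 .$$
Also $\sum_{t>J}(t-J)\gamma^t=N(N+1)\gamma^J$. Substituting into (2) and using the definition of $J$,
$$B\cdot\mathrm{cost}\ge\tfrac12B\Phi-2BJ\rho/\kappa-\varepsilon_0/2.\tag{5}$$

**Step 2: the defect is small.** Take the probe $\tau'$ that Lemma 3.3(b) provides for $\hat\pi$. Run it in $M$ against $\pi$, with quiet moves from stage $N$ on.

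Whatever register is reported, a fresh fair key leaves the signal's law given the leader's view unchanged. The single order multiplies probabilities by at most $3/2$. Bets and forecasts do not affect transitions. The leader's entire view therefore has density at most $3/2$ relative to quiet play, even after false reports.

Couple this play with the play of $(\hat\pi,\tau')$ in $G$. Their first $N$ stages agree unless $\sigma<N$, which has probability at most $\frac92\Phi$ by (3). The discounted total of the terms $\gamma^{-t(R)}f_F$ in $M$ is at most $36n^3$ in absolute value, and $|F_F|\le4n^3$ in $G$. The two expectations thus differ by at most $180n^3\Phi$.

By (1) and (3), the other follower rewards contribute at least $-\frac32\Phi$ under $\tau'$ and at most $\Phi$ under $\tau$. The probe gains at most $\rho$, so $\mathbb E_{\hat\pi,\tau'}F_F\le\rho+183n^3\Phi$. Hence
$$\chi\le257n^3(\rho+183n^3\Phi+N\eta).\tag{6}$$

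**Step 3: the leader's payoff.** Couple $(\pi,\tau)$ in $M$ with $(\hat\pi,\tau)$ in $G$. From stage $\sigma$ on, the terms $\gamma^{-t(R)}f_L$ have discounted total at most $3(N+1)\gamma^\sigma$. Before stage $\sigma$, their discounted total is $F_L$ if $\sigma\ge N$. If $\sigma<N$, it is $0\le F_L+3\gamma^\sigma$.

The full total is therefore at most $F_L+15n\gamma^\sigma$. By Lemma 3.3(a) and (3),
$$v_L(\pi,\tau)\le\omega(T)+\chi+15n\Phi-B\cdot\mathrm{cost}.$$
Add $\chi+6\Phi$ to both sides and apply (5) and (6):
$$v_L(\pi,\tau)+\chi+6\Phi\le\omega(T)+\Lambda\rho+514n^3N\eta+\tfrac{\varepsilon_0}2+\big(94062n^6+21n-\tfrac B2\big)\Phi .$$
The coefficient of $\Phi$ on the right is negative, and $514n^3N\eta=\varepsilon_0/2$. This proves (4) for quiet $\tau$.

**Step 4: arbitrary followers.** Given any $\tau$, obtain $\tau^\circ$ by replacing every non-quiet action with a quiet one. Let $\sigma'$ be the first stage at which $\tau$ is not quiet, and put $q=\mathbb E\gamma^{\sigma'}$.

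The two plays can be coupled to agree before $\sigma'$. Their follower values differ by at most $2\bar r(N+1)q$, and so do their leader values before the penalty. The penalty is at least $Cq$ under $\tau$ and zero under $\tau^\circ$. The definition of $C$ gives
$$v_L(\pi,\tau)-\Lambda\operatorname{reg}(\pi,\tau)\le v_L(\pi,\tau^\circ)-\Lambda\operatorname{reg}(\pi,\tau^\circ).$$
Since $\chi$ and $\Phi$ depend only on $\pi$, (4) holds for $\tau$. ∎

## Appendix F. Proofs of Theorem 4.1 and Corollary 4.2

**Hardness.** Take $(T,Q)$ from Lemma 3.1 and build $M(T,\varepsilon_0)$ with $\varepsilon_0=1/(20Q)$. Let $\bar V\ge1$ be a polynomial integer bound on $|v_L|$. Put
$$\theta=\frac{\varepsilon_0}{4\bar V\Lambda},\qquad \delta=\theta\varepsilon_0 .$$
Replace the follower's reward by $r_F+\theta r_L$. Below, $v_F$ and $\operatorname{reg}$ refer to the unmodified game.

Suppose the input is a member. Let $\tau$ be any $\delta$-best response to $\pi^*$ in the modified game. Comparing it with $\tau^*$ gives $v_F+\theta v_L\ge\theta\omega(T)-\delta$. Since $v_F\le0$,
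$$v_L\ge\omega(T)-\varepsilon_0\ge1-11\varepsilon_0 .$$

Suppose the input is a non-member. A $\delta$-best response to any $\pi$ in the modified game has $\operatorname{reg}\le\delta+2\theta\bar V\le\varepsilon_0/\Lambda$. Theorem 3.5(ii) gives
$$v_L\le\omega(T)+2\varepsilon_0\le1-18\varepsilon_0 .$$

Take $\alpha=1-14\varepsilon_0$ and $\varepsilon=\delta$. Then divide the rewards, $\alpha$ and $\varepsilon$ by a polynomial integer bound on the rewards. This is an instance of Gap-SSE with the stronger yes-promise.

**Truncation.** Choose $\ell=O(H\log(4H/\varepsilon))$ with $\gamma^\ell H\le\varepsilon/4$. Truncation at $\ell$ changes every value by at most $\varepsilon/4$ and every regret by at most $\varepsilon/2$. An $\varepsilon/2$-best response in the truncated game is therefore an $\varepsilon$-best response in the full game, whatever the continuations. Both cases above survive truncation with tolerance $\varepsilon/2$.

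**Membership.** Truncate an arbitrary instance in the same way. A yes-instance has a truncated pair with regret at most $\varepsilon/2$ and leader value at least $\alpha$. A no-instance has none.

To test for such a pair, guess the follower's policy as a table of exponential size. We use the sequence form for finite games with perfect recall (Koller, Megiddo, and von Stengel 1996). There, leader policies are the points of a polytope whose description is polynomial in the size of the game tree. With the follower fixed, both values are linear on this polytope. The follower's optimal value is the optimum of a linear programme whose objective is linear in the leader's point.

By duality, an upper bound on that optimum is expressed by linear constraints on the leader's point and the dual variables. The remaining question is thus a linear feasibility problem of exponential size. Hence Gap-SSE is in NEXP.

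**Corollary 4.2.** The last argument uses only perfect recall and an exponential bound on the game tree. With regret zero, it places the exact problem for partially observable games in NEXP. The hardness reduction then applies to that problem. ∎

## Appendix G. Proof of Theorem 4.3

Let $T$ consist of $m$ coins, then $m$ gates, and finally a gate with constant value $1$. Gate $m+i$ copies its first operand, which is $x_i$. Nothing is broadcast. Then $n=2m+1$ and $\omega(T)=1$. The game $M(T,1/8)$ has $H=6m+4$ and $V_0\ge1$.

Let $\pi$ have $K\le2^{m-1}$ private memory states, and consider quiet play. Let $X$ list the signs $a'$ played at stages $0,3,\dots,3m-3$. Let $X'$ list those played at stages $3m,3m+3,\dots,6m-3$. Let $\mathbf s$ be the state history at the start of stage $3m$, and $\zeta$ the memory state at that time. Define $\Phi$, $\mathrm{bias}$, $\mathrm{mis}$ and $\chi$ from $\pi$ and $\hat\pi$ as in Appendix E.2.

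If the first $N$ reports and all claims are correct, then $X'=X$. By (3),
$$\Pr(X'=X)\ge1-3\Phi-\mathrm{mis}.\tag{7}$$

Apply the coupling of Appendix C.2 to the first $m$ rounds. It shows that the law of $(\mathbf s,X)$ is within total variation distance $3\Phi+\mathrm{bias}/2$ of a law under which $X$ is uniform and independent of $\mathbf s$.

Given $(\mathbf s,\zeta)$, the string $X'$ is independent of $X$. For a uniform $X$ and a fixed $\mathbf s$, any random choice of $\zeta$ therefore makes $X'=X$ with probability at most
$$2^{-m}\sum_{\zeta=1}^K\ \sum_{x\in\{\pm1\}^m}\Pr(X'=x\mid\mathbf s,\zeta)=K2^{-m}\le\tfrac12 .$$
Consequently $\Pr(X'=X)\le\frac12+3\Phi+\mathrm{bias}/2$. Together with (7), this gives $\chi+6\Phi\ge1/2$.

By (4), every $\tau$ with regret at most $1/(8\Lambda)$ now satisfies
$$v_L(\pi,\tau)\le1+\tfrac18+\tfrac18-\tfrac12=\tfrac34\le V_0-\tfrac14 .$$
Dividing the rewards and the tolerance $1/(8\Lambda)$ by a polynomial bound on the rewards proves the theorem. ∎

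## Appendix H. Proof of Proposition 5.1

**(a)** Choose a polynomial $\ell$ with $\gamma^\ell H\le\varepsilon/8$. Promises range over the multiples of $\xi=\varepsilon/(4H)$ in $[-H,H]$. Put $U_\ell(s,w)=0$.

For $t<\ell$, consider a follower action $a_F$, a mixed leader action $x$, and a promise $w_{s'}$ with $U_{t+1}(s',w_{s'})>-\infty$ for each successor $s'$ of $s$. Let $U_t(s,w)$ be the maximum of
$$\mathbb E_{x,a_F}[r_L+\gamma U_{t+1}(s',w_{s'})]$$
over these choices, subject to
$$\mathbb E_{x,a_F}[r_F+\gamma w_{s'}]\ge w-\xi,\qquad \mathbb E_{x,a'_F}[r_F+\gamma w_{s'}]\le w+\xi\quad\text{for all }a'_F .$$
Set $U_t(s,w)=-\infty$ if no choice is feasible.

There are polynomially many choices of $a_F$ and the promises, because $\nu$ is fixed. Each leaves a linear programme in $x$ whose constraints do not involve the table's values. Each stage therefore adds only polynomially many bits to a common denominator of the table. So $U=\max_wU_0(s_0,w)$ is computable in polynomial time.

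Against a public policy, the follower faces an MDP on state histories. Any best response can be altered at unreached histories so that it is optimal after every history. Rounding his continuation values to the nearest promises satisfies all the constraints. Hence $U\ge V_0^{\rm pub}-\varepsilon/8$.

Conversely, follow the maximisers for $\ell$ stages from an optimal initial promise $w$, and play fixed actions afterwards. The leader's policy is public and earns at least $U-\varepsilon/8$. Summing the constraints with discounting shows that:

- every follower policy earns at most $w+\xi H+2\gamma^\ell H\le w+\varepsilon/2$;
- the prescribed follower policy earns at least $w-\varepsilon/2$.

Hence $U\le V_\varepsilon^{\rm pub}+\varepsilon/8$. Comparing $U$ with $\alpha$ decides the problem.

**(b)** It suffices to show that $V_\delta=V_\delta^{\rm pub}$ for all $\delta$. If the leader's actions are revealed, her history is a function of the state history, and the claim is immediate.

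If the follower's actions are revealed, the state history determines his past actions. The conditional law of the leader's next action, given that history, is then the same for every follower policy under which the history can occur. Use this law as a public policy. By induction on the stage, it gives the same joint law of the state history and current actions against every follower policy. All values and regrets are therefore preserved. ∎
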